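# Minimum Principle-Type Conditions for Pareto Problems with Thin Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite-dimensional Pareto problems with $r$ equality constraints, finitely many inequality constraints and a convex set constraint of dimension $d$. The Fritz John rule of Giorgi, Jiménez and Novo requires equality constraints that are continuous near the solution and Fréchet differentiable at it. The other functions must have convex Hadamard derivatives there. We prove that the rule survives when all these limits are taken outside sets of zero density for Hausdorff content. The admissible dimension of the content is $d-r+1$ for the equality constraints and $d-r$ for the other functions. Even this weak continuity may fail on a set of zero $(d-r)$-dimensional density at the solution. For $1\le r\le d-1$, none of these exponents can be increased. The main tool is a Brouwer-type theorem for maps that are continuous only in this density sense. We also obtain Kuhn-Tucker conditions under a Mangasarian-Fromovitz-type qualification, and a rule for an arbitrary set constraint in terms of convex subsets of an enlarged cone of quasi-interior directions.

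**AMS Subject Classification:** 90C29, 90C46, 47H10, 28A78

**Key Words:** Pareto problems, minimum principle, Fritz John and Kuhn-Tucker conditions, Hausdorff content, approximate differentiability

## 1. Introduction

The regularity needed for a multiplier rule is mostly dictated by the equality constraints, because one has to solve them exactly. Halkin [11] showed, using Brouwer's theorem, that continuity near the solution and Fréchet differentiability at the solution suffice. Di [6] and Jiménez and Novo [15] developed this approach for problems with a convex set constraint.

For Pareto problems, Giorgi, Jiménez and Novo [9, Theorem 3.2] proved the Fritz John rule under Halkin's assumptions on the equalities. Their convex set constraint may have empty interior, and their objectives and active inequalities have convex Hadamard derivatives. That theorem is our starting point.

Other extensions include Ioffe's rule for Lipschitz data with Michel-Penot subdifferentials [14], the mixed rules of Ye [20], and the rules of Blot [4] and of Bachir and Lyu [2]. In all of them the equality constraints are continuous near the solution and are approximated to first order on a full neighborhood. Fernández [8] showed that the continuity assumption cannot simply be deleted.

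We determine the dimension of the sets on which these assumptions may fail. Call a set $s$-thin at a point if its $s$-dimensional Hausdorff content in the ball of radius $t$ about the point is $o(t^s)$. Let there be $r$ equalities and a convex set constraint of dimension $d$. We prove the Fritz John rule under the following assumptions.

- At every point outside a set that is $(d-r)$-thin at the solution, the equality constraints are continuous up to $(d-r+1)$-thin sets.
- They have a first-order approximation at the solution up to $(d-r+1)$-thin sets.
- The objectives and active inequalities have sublinear upper approximations up to $(d-r)$-thin sets, and the inactive inequalities are violated only on such a set.

Taking all exceptional sets empty gives the rule of [9] and, in finite dimensions, that of [14]. For $r<d$, the new assumptions allow data that are unbounded on every ray from the solution, or discontinuous on a set of positive measure. For $1\le r\le d-1$, each of the four exponents is optimal. In particular, approximate continuity and approximate differentiability in the Lebesgue sense suffice for one equality constraint, but not for $2\le r\le d-1$.

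The difficulty is that Brouwer's theorem does not apply to the equality constraints, and we prove a substitute. Its two extreme cases have classical antecedents. For $r=1$ it is a Darboux property of approximately continuous functions (Goffman and Waterman [10]). For $r=d$ it is close to Hamilton's theorem on peripherally continuous maps [12]. We know of no earlier version in the intermediate range. Avoiding small sets by random translation goes back to Federer and Fleming [7], and studying discontinuous maps on generic skeleta is familiar from White [19]. We combine these ideas with Baire's theorem and the Lovász local lemma.

Section 2 collects definitions and covering lemmas, and Section 3 proves the existence theorem for zeros. Sections 4 and 5 treat convex and arbitrary set constraints. Section 6 contains examples, an application to Sobolev data, and the proof of sharpness.

## 2. Notations and Preliminaries

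Inequalities between vectors are componentwise. The open Euclidean ball is $B(x,t)$, and $\mathbb S$ is the unit sphere of $\mathbb R^r$. We study

$$\text{(MP)}\qquad \operatorname{Min}\{f(x):\ g(x)\le0,\ h(x)=0,\ x\in Q\},$$

where $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^r$ and $Q\subset\mathbb R^n$. No measurability is assumed.

A feasible point $x_0$ is a *local weak Pareto minimum* if no feasible $x$ near $x_0$ satisfies $f(x)<f(x_0)$. We put $J_0=\{j:g_j(x_0)=0\}$ and $H=h^{-1}(0)$. The polar of a set $P$ is $P^*=\{\xi:\langle\xi,v\rangle\le0\ \forall v\in P\}$. For convex $Q$, we write $T(Q,x_0)=\operatorname{cl}\operatorname{cone}(Q-x_0)$ and $N(Q,x_0)=(Q-x_0)^*$. For a sublinear function $\varphi$, we write $\partial\varphi$ for its subdifferential at the origin.

For $s\ge0$, the Hausdorff content of $E\subset\mathbb R^n$ is

$$\mathcal H^s(E)=\inf\Big\{\sum_l\rho_l^s:\ E\subset\bigcup_lB(x_l,\rho_l)\Big\}.$$

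Covers are at most countable and their radii are unrestricted. The content is countably subadditive. For a subset of an affine subspace, it can be computed within that subspace. We have $\mathcal H^0(\emptyset)=0$, and $\mathcal H^0(E)=1$ for nonempty bounded $E$. **A negative exponent $s$ is always read as $0$.**

**Definition 2.1.** A set $E$ is *$s$-thin at $x$* if $t^{-s}\mathcal H^s(E\cap B(x,t))\to0$ as $t\to0^+$.

Finite unions of sets that are $s$-thin at $x$ are $s$-thin at $x$, and $s$-thinness implies $s'$-thinness for $s'>s$. By scaling, if $E$ is $s$-thin at $0$ and $\Omega$ is bounded, then

$$\mathcal H^s(\Omega\cap t^{-1}E)\to0\quad\text{as }t\to0^+.\tag{2.1}$$

**Definition 2.2.** Let $w$ be defined on $M\subset\mathbb R^n$, let $x_0\in M$, and let $\varphi$ be continuous and positively homogeneous on $\mathbb R^n$. Each of the following properties, *relative to $M$*, means that the indicated set is $s$-thin at $x_0$ for every $\varepsilon>0$.

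(a) $w$ is *$s$-continuous* at $x_0$:
$$\{x\in M:\ |w(x)-w(x_0)|>\varepsilon\}.$$

(b) $\varphi$ is an *$s$-derivative* of $w$ at $x_0$:
$$\{x\in M:\ |w(x)-w(x_0)-\varphi(x-x_0)|>\varepsilon|x-x_0|\}.$$

(c) For real-valued $w$, $\varphi$ is an *upper $s$-approximation* of $w$ at $x_0$:
$$\{x\in M:\ w(x)-w(x_0)>\varphi(x-x_0)+\varepsilon|x-x_0|\}.$$

**Remark 2.3.** A set is $0$-thin at $x$ exactly when it misses a neighborhood of $x$. Thus $0$-continuity is continuity, $0$-derivatives are Hadamard derivatives, and linear $0$-derivatives are Fréchet derivatives. For $s=n$ one obtains approximate continuity and approximate differentiability with respect to outer Lebesgue measure.

**Lemma 2.4.** *Let $0\le k\le n$, $L\ge1$ and $E\subset\mathbb R^n$, and let $B$ be a ball of radius $t$. The following hold with $C=C(n,L)$.*

*(i) Let $\Lambda$ be the image of a standard $k$-simplex under an $Lt$-Lipschitz map. Then $\{a\in B:(a+\Lambda)\cap E\ne\emptyset\}$ has outer measure at most $Ct^k\mathcal H^{n-k}(E)$.*

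*(ii) Let $\sigma_0,\dots,\sigma_k$ be independent random points, each uniformly distributed in a ball of radius at least $t/L$ contained in $B$. Then their convex hull meets $E$ with outer probability at most $Ct^{k-n}\mathcal H^{n-k}(E\cap B)$.*

*Proof.* (i) By subadditivity it suffices to prove the bound $Ct^k\rho^{n-k}$ when $E$ is a ball of radius $\rho$. For $\rho\ge t$, use the volume of $B$. For $\rho<t$, cover $\Lambda$ by $C(t/\rho)^k$ balls of radius $\rho$. Each of them contributes at most $C\rho^n$.

(ii) Replace $E\cap B$ by the union of a cover by balls. The joint density is at most $Ct^{-n(k+1)}$. Fix the differences $\sigma_i-\sigma_0$, apply (i) to $\sigma_0$, and integrate over the differences. □

The first part of the next lemma is the analogue for contents of the Choquet property in potential theory. The passage to the second part is standard there (see [3, 16]).

**Lemma 2.5.** *Let $s>0$ and $\eta>0$.*

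*(i) If $E$ is bounded, there is an open set $G$ containing every point at which $E$ is $s$-thin, such that $\mathcal H^s(E\cap G)<\eta$.*

*(ii) If $K$ is compact and $u:K\to\mathbb R^r$ is $s$-continuous at every point of $K$, there is an open set $N$ with $\mathcal H^s(N)<\eta$ such that $u|_{K\setminus N}$ is continuous.*

*Proof.* (i) Every point of thinness belongs to one of the sets

$$Y_k=\{y:\ \mathcal H^s(E\cap B(y,t))\le3^{-s-1}t^s\ \text{ for all }t\le1/k\}.$$

Fix $k$, and let $Y^\tau$ be the open $\tau$-neighborhood of $Y_k$. Let $\mathcal H'\ge\mathcal H^s$ be the content defined with radii at most $1/(3k)$. Put $c=\lim_{\tau\to0}\mathcal H'(E\cap Y^\tau)$, which is finite.

Given $\varepsilon>0$, cover some $E\cap Y^\tau$ by balls $B(x_l,\rho_l)$ with $\rho_l\le1/(3k)$ and $\sum\rho_l^s<c+\varepsilon$. If $\operatorname{dist}(x_l,Y_k)<2\rho_l$, the ball lies in $B(y,3\rho_l)$ for some $y\in Y_k$. Its intersection with $E$ can then be covered by balls whose $s$-th powers of radii sum to at most $\rho_l^s/2$. These radii are smaller than $\rho_l$. Each of the remaining balls misses $Y^{\tau'}$ if $\tau'\le\rho_l$. Hence, for $\tau'\le\tau$,

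$$\mathcal H'(E\cap Y^{\tau'})\le\frac{c+\varepsilon}2+\sum_{\rho_l<\tau'}\rho_l^s.$$

Letting $\tau'\to0$ and then $\varepsilon\to0$ gives $c=0$. Take for $G$ a union of neighborhoods of the sets $Y_k$, the $k$-th meeting $E$ in content less than $2^{-k-1}\eta$.

(ii) Let $(O_i)_{i\ge1}$ be a countable base of $\mathbb R^r$. The set $E_i=K\setminus u^{-1}(O_i)$ is $s$-thin at each point of $u^{-1}(O_i)$. By (i), choose an open set $G_i\supset u^{-1}(O_i)$ with $\mathcal H^s(E_i\cap G_i)<2^{-i-1}\eta$. Let $N$ be an open set of content less than $\eta$ containing all the sets $E_i\cap G_i$. Then $u^{-1}(O_i)\setminus N=(K\setminus N)\cap G_i$ is relatively open for every $i$. □

We shall use the Lovász local lemma [1, Corollary 5.1.2] in the following form. Suppose that each of finitely many events is mutually independent of all but at most $\kappa-1$ of the others, and has probability at most $1/(e\kappa)$. Then, with positive probability, none of them occurs.

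## 3. Zeros of the Equality Constraints

Let $\Delta=\{x\in\mathbb R^r:1\ge x_1\ge\dots\ge x_r\ge0\}$. A map $\partial\Delta\to\mathbb S$ is *extendable* if it is the restriction of a continuous map $\Delta\to\mathbb S$. Two standard facts will be used.

(T1) If two continuous maps $\partial\Delta\to\mathbb S$ are nowhere antipodal and one is extendable, so is the other. In particular, a continuous map into an open hemisphere is extendable.

(T2) A homeomorphism $\partial\Delta\to\mathbb S$ is not extendable.

Let $\mathcal T_M$ be the Freudenthal triangulation of $\Delta$ into $M^r$ simplices, each congruent to $M^{-1}\Delta$. A simplex of $\mathcal T_M$ shares a vertex with at most $\kappa=(r+1)(r+1)!$ simplices, itself included.

Let $b=(b_v)$ be a family of points indexed by the vertices of $\mathcal T_M$. We write $\Phi_b$ for its piecewise affine interpolation on $\Delta$, and $b_T=(b_v)_{v\in T}$ for $T\in\mathcal T_M$. In particular, a tuple $\sigma=(\sigma_0,\dots,\sigma_r)$ determines an affine map $\Phi_\sigma$ on $\Delta$.

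**Theorem 3.1.** *Let $1\le r\le n$ and $s=n-r+1$, and let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $D=\bigcup_iB_i$ be a union of at most countably many open balls whose radii satisfy $\sum\rho_i^{n-r}<\infty$. Put $K=\operatorname{cl}\Omega\setminus D$, and let $u:K\to\mathbb S$ be $s$-continuous at every point of $K$.*

*Then $u\circ\Phi_\sigma|_{\partial\Delta}$ is extendable for almost every $\sigma\in\Omega^{r+1}$ such that $\Phi_\sigma(\Delta)\cap D=\emptyset$.*

*Proof.* We may assume $\operatorname{diam}\Omega\le1$. The constants $C,C_1,L$ below depend only on $n$ and $r$.

*Step 1. Regular and charged simplices.* By Lemma 2.5 there are open sets $N_j$ with $\mathcal H^s(N_j)\to0$ such that $u$ is continuous on the compact set $K\setminus N_j$. Continuity on finitely many closed sets implies continuity on their union, so we may take the $N_j$ decreasing. The sets

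$$R_j=\{\sigma\in\Omega^{r+1}:\ \Phi_\sigma(\Delta)\cap D=\emptyset,\ \ \Phi_\sigma(\partial\Delta)\cap N_j=\emptyset\}$$

are relatively closed and increasing. Call $\sigma$ *regular* if it lies in some $R_j$. By Lemma 2.4 with $k=r-1$, almost every $\sigma$ whose simplex avoids $D$ is regular.

Call a regular $\sigma$ *neutral* if $u\circ\Phi_\sigma|_{\partial\Delta}$ is extendable, and *charged* otherwise. These notions do not depend on the order of the vertices. By (T1) and uniform continuity, being charged is a locally constant property on each $R_j$. Thus the set $\mathcal C$ of charged tuples is Borel. We must show that it has measure zero.

Gluing extensions over the simplices of $\mathcal T_M$ shows that

$$\text{if every }b_T\text{ is neutral, then }u\circ\Phi_b|_{\partial\Delta}\text{ is extendable.}\tag{3.1}$$

*Step 2. Localization.* Let $W$ be the union of all balls $V\subset\Omega$ for which $\mathcal C\cap V^{r+1}$ has measure zero. We claim that

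$$\text{almost every }\sigma\text{ with }\Phi_\sigma(\Delta)\subset W\text{ is not charged.}\tag{3.2}$$

Cover $W$ by countably many such balls $V_i$. Let $\mathcal N$ be the null set consisting of all $\mathcal C\cap V_i^{r+1}$ and all nonregular tuples whose simplices avoid $D$. For each $M$ and $T\in\mathcal T_M$, the map $\sigma\mapsto(\Phi_\sigma(v))_{v\in T}$ is linear and invertible. So, for almost every $\sigma$, none of these subdivided tuples belongs to $\mathcal N$.

If such a $\sigma$ is regular and $\Phi_\sigma(\Delta)\subset W$, then for large $M$ each subdivided simplex lies in some $V_i$ and avoids $D$. All of them are therefore neutral, and (3.1) shows that $\sigma$ is neutral. This proves (3.2).

It remains to prove that $\Sigma=\Omega\setminus W$ is empty. Suppose that it is not. Since $D\cap\Omega\subset W$, we have $\Sigma\subset K$.

*Step 3. A uniform portion of $\Sigma$.* Let $\theta=\theta(n,r)>0$ be the constant specified in Step 5. For $x\in\Sigma$, the set $E_x=\{z\in K:\langle u(z),u(x)\rangle\le0\}$ is $s$-thin at $x$. Hence the locally compact space $\Sigma$ is the union of the sets

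$$\Sigma_k=\{x\in\Sigma:\ \mathcal H^s(E_x\cap B(x,t))\le\theta t^s\ \text{ for all }t\le1/k\}.$$

By Baire's theorem there are $k$ and a ball $V_0\subset\Omega$, centered on $\Sigma$, such that $\Sigma\cap V_0\subset\operatorname{cl}\Sigma_k$. Let $V$ be the concentric ball of half the radius. Its center is not in $W$, so $\mathcal C\cap V^{r+1}$ has measure $\alpha>0$.

*Step 4. Choice of a charged simplex.* Put $\tau=1/M$. Let $\xi_v$ be independent and uniformly distributed in $B(0,\tau)$, one for each vertex $v$ of $\mathcal T_M$. For $\sigma\in V^{r+1}$ set $b_v=\Phi_\sigma(v)+\xi_v$. Then $|\Phi_b-\Phi_\sigma|<\tau$, and $\Phi_b$ is $C$-Lipschitz, independently of $M$.

Put $D_l=\bigcup_{i>l}B_i$, and let $F_\sigma$ be the event that $\Phi_b(\Delta)$ meets $D_l$ or $\Phi_b(\partial\Delta)$ meets $N_j$. With $\xi$ and the differences $\sigma_i-\sigma_0$ fixed, varying $\sigma_0$ translates $\Phi_b$. Lemma 2.4(i) and Fubini's theorem give, for every $M$,

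$$\int_{V^{r+1}}\mathbb P(F_\sigma)\,d\sigma\le C\big(\mathcal H^{n-r}(D_l)+\mathcal H^s(N_j)\big).$$

Choose $l$, and then $j$, so large that the right side is less than $\theta\alpha/2$ and the set

$$\mathcal A=\{\sigma\in\mathcal C\cap R_j\cap V^{r+1}:\ \operatorname{dist}(\Phi_\sigma(\Delta),B_i)\ge1/j\ \text{ for all }i\le l\}$$

has measure at least $\alpha/2$. The second requirement can be met because the simplices that miss an open ball but meet its closure form a null set. Indeed, for fixed differences, $\sigma_0$ must then lie on the boundary of a convex set.

Consequently, for every $M$ there is $\sigma\in\mathcal A$ with $\mathbb P(F_\sigma)\le\theta$. Choose $L$ such that, for every $T\in\mathcal T_M$ and all vertices $v,v'$ of $T$,

$$B(\Phi_\sigma(v'),\tau)\subset B(\Phi_\sigma(v),L\tau).$$

Now fix $M$ so large that:

- $\tau<1/j$, $\ 2L\tau\le1/k$, and $L\tau$ is smaller than the radius of $V$;
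- $u(z)\ne-u(z')$ whenever $z,z'\in K\setminus N_j$ and $|z-z'|<\tau$.

These conditions do not involve $\sigma$. Fix a corresponding $\sigma\in\mathcal A$.

*Step 5. A neutral perturbation.* For $T\in\mathcal T_M$, let $A_T$ be the event that $b_T$ is not neutral or $\Phi_b(T\cap\partial\Delta)$ meets $N_j$. Outside $F_\sigma$, the set $\Phi_b(\Delta)$ avoids $D$, because $\tau<1/j$. The law of $b_T$ is absolutely continuous, so Step 1 gives

$$\mathbb P(A_T)\le\theta+\mathbb P(b_T\in\mathcal C).$$

Let $v$ be a vertex of $T$, and put $B=B(\Phi_\sigma(v),L\tau)\subset V_0$. If $B$ misses $\Sigma$, the last probability is zero by (3.2).

Otherwise $B$ contains a point $x\in\Sigma_k$, and $B\subset B(x,2L\tau)$. By (T1), the boundary of a charged simplex must meet $E_x$. Lemma 2.4(ii), applied to each facet, gives

$$\mathbb P(b_T\in\mathcal C)\le C_1(2L\tau)^{-s}\,\mathcal H^s(E_x\cap B(x,2L\tau))\le C_1\theta.$$

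Here $C_1$ does not depend on $\theta$, and we take $\theta=1/(e\kappa(1+C_1))$. The event $A_T$ depends only on the variables $\xi_v$ with $v\in T$. By the local lemma there is an outcome in which no $A_T$ occurs.

For this outcome, $u\circ\Phi_b|_{\partial\Delta}$ is extendable by (3.1). Both $\Phi_b$ and $\Phi_\sigma$ map $\partial\Delta$ into $K\setminus N_j$, and they differ by less than $\tau$. By (T1), $\sigma$ is neutral. This contradicts $\sigma\in\mathcal C$. □

**Theorem 3.2.** *Let $r,n\ge1$, and let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $\psi:\mathbb S\to\Omega$ be continuous, and let $\delta>0$ satisfy $B(\psi(\nu),\delta)\subset\Omega$ for all $\nu\in\mathbb S$. There is $\eta>0$ with the following property. Suppose that $h:\Omega\to\mathbb R^r$ and $E,D\subset\Omega$ satisfy:*

*(a) $\mathcal H^{n-r+1}(E)<\eta$ and $\mathcal H^{n-r}(D)<\eta$;*

*(b) $h$ is $(n-r+1)$-continuous at every point of $\Omega\setminus D$;*

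*(c) $\langle\nu,h(x)\rangle<0$ for all $\nu\in\mathbb S$ and $x\in B(\psi(\nu),\delta)\setminus E$.*

*Then $h$ has a zero in $\Omega\setminus D$.*

*Proof.* Fix a homeomorphism $\omega:\partial\Delta\to\mathbb S$. Extend $\psi\circ\omega$ to a continuous map $\Psi:\Delta\to\operatorname{co}\psi(\mathbb S)$. Suppose that $h$ has no zero in $\Omega\setminus D$, and put $u=h/|h|$ there.

If $r>n$, take $\eta=1$. Then $E=D=\emptyset$ and $u$ is continuous. By (c) and (T1), the extension $u\circ\Psi$ shows that $-\omega$ is extendable, contrary to (T2).

Let $r\le n$. After decreasing $\delta$, we may assume that the open $\delta$-neighborhood $\Omega'$ of $\operatorname{co}\psi(\mathbb S)$ has closure in $\Omega$. Cover $D$ by balls with $\sum\rho_i^{n-r}<\eta$, and let $D'$ be their union. Theorem 3.1 applies to $u$ on $\operatorname{cl}\Omega'\setminus D'$.

Choose $M$ so that $\Psi$ has oscillation less than $\delta/2$ on each simplex of $\mathcal T_M$. Choose the points $b_v$ independently and uniformly in $B(\Psi(v),\delta/2)$. Then $|\Phi_b-\Psi|<\delta$.

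By Lemma 2.4(ii), the event that $\Phi_b(\Delta)$ meets $D'$ or $\Phi_b(\partial\Delta)$ meets $E$ has outer probability at most $C\eta$. Here $C$ does not depend on $h$, $E$ or $D$. Take $\eta<1/C$. By Theorem 3.1, there is an outcome outside this event for which the boundary maps of all the $b_T$ are extendable.

Gluing shows that $u\circ\Phi_b|_{\partial\Delta}$ is extendable. By (c), this map is nowhere antipodal to $-\omega$. This contradicts (T1) and (T2). □

When $r=0$, every point counts as a zero. The conclusion then holds trivially with $\eta=\mathcal H^n(\Omega)>0$, so problems without equalities are included below.

## 4. Multiplier Rules for a Convex Set Constraint

In this section $Q$ is convex, $d=\dim Q$, and $x_0$ is feasible. All notions of Definition 2.2 are taken relative to $Q$. We use three assumptions.

**(H1)** The set of points of $Q$ at which $h$ is not $(d-r+1)$-continuous is $(d-r)$-thin at $x_0$.

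**(H2)** There is a continuous function $q:\mathbb R^r\times\mathbb R^n\to\mathbb R$, positively homogeneous in its first variable and sublinear in its second, such that $q(\nu,\cdot)$ is an upper $(d-r+1)$-approximation of $\langle\nu,h\rangle$ at $x_0$ for every $\nu$.

**(H3)** The functions $f_i$ and $g_j$, $j\in J_0$, have upper $(d-r)$-approximations $\varphi_i$ and $\gamma_j$ at $x_0$. For $j\notin J_0$, the set $\{x\in Q:g_j(x)>0\}$ is $(d-r)$-thin at $x_0$.

If $h$ has a linear $(d-r+1)$-derivative $A$ at $x_0$, then (H2) holds with $q(\nu,v)=\langle\nu,Av\rangle$. We write $\pi$ for the maximum of all the functions $\varphi_i$ and $\gamma_j$.

**Lemma 4.1.** *Assume (H3) and $x_0=0$. Let $\Omega$ be bounded, with $\pi<0$ on $\operatorname{cl}\Omega$. Let $Y_t$ be the set of $x\in\Omega$ such that $tx\in Q$ and at least one of $f(tx)<f(0)$ and $g(tx)\le0$ fails. Then $\mathcal H^{d-r}(Y_t)\to0$ as $t\to0^+$.*

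*Proof.* Choose $\varepsilon>0$ with $\pi(x)+\varepsilon|x|<0$ on $\Omega$. Then $tY_t$ lies in the union of the finitely many thin sets supplied by (H3) for this $\varepsilon$. Apply (2.1). □

The following is the main result.

**Theorem 4.2.** *Let $Q$ be convex, and let $x_0$ be a local weak Pareto minimum of (MP). Assume (H1), (H2) and (H3), with $\varphi_i$ and $\gamma_j$ convex. Then there is $(\lambda,\mu,\nu)\in\mathbb R^p\times\mathbb R^{J_0}\times\mathbb R^r$ such that $(\lambda,\mu)\ge0$, $(\lambda,\mu,\nu)\ne0$ and*

$$\sum_{i=1}^p\lambda_i\varphi_i(v)+\sum_{j\in J_0}\mu_j\gamma_j(v)+q(\nu,v)\ge0\qquad\forall v\in Q-x_0.\tag{4.1}$$

*Equivalently,*

$$0\in\sum_{i=1}^p\lambda_i\partial\varphi_i+\sum_{j\in J_0}\mu_j\partial\gamma_j+\partial[q(\nu,\cdot)]+N(Q,x_0).\tag{4.2}$$

*Proof.* The two conclusions are equivalent by the sum rule of convex analysis [17, Theorem 23.8]. The case $d=0$ is trivial. Translate $x_0$ to $0$ and work in $\operatorname{lin}Q=\mathbb R^d$. The set

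$$U=\{v\in\operatorname{int}Q:\ \pi(v)<0\}$$

is open and convex.

Recall that if finitely many finite convex functions are nowhere simultaneously negative on a nonempty convex set, then some nontrivial nonnegative combination of them is nonnegative on that set [17, Theorem 21.1]. If $U=\emptyset$, this gives (4.1) on $\operatorname{int}Q$ with $\nu=0$. If $q(\nu_0,\cdot)\ge0$ on $U$ for some $\nu_0\in\mathbb S$, it gives (4.1) on $\operatorname{int}Q$ with $\nu$ a nonnegative multiple of $\nu_0$. In both cases the inequality extends to $Q$ by continuity.

It remains to exclude the case in which $U\ne\emptyset$ and, for every $\nu\in\mathbb S$, some $v\in U$ satisfies $q(\nu,v)<0$. The inequality $q(\nu,v)<0$ persists for nearby $\nu$. A finite partition of unity on $\mathbb S$ and the convexity of $q(\nu,\cdot)$ therefore give a continuous map $\psi:\mathbb S\to U$ with $q(\nu,\psi(\nu))<0$.

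By compactness, there are a nonempty bounded open convex set $\Omega$ with $\operatorname{cl}\Omega\subset U$ and numbers $\delta,\varepsilon>0$ such that $B(\psi(\nu),\delta)\subset\Omega$ and

$$q(\nu,x)+\varepsilon|x|<0\qquad\forall\nu\in\mathbb S,\ \forall x\in B(\psi(\nu),\delta).\tag{4.3}$$

Next, there is a single set $E$, $(d-r+1)$-thin at $0$, such that

$$\langle\nu,h(x)\rangle\le q(\nu,x)+\varepsilon|x|\qquad\forall\nu\in\mathbb S,\ \forall x\in Q\setminus E.\tag{4.4}$$

Indeed, (H2) applied to the coordinate vectors and their negatives gives $|h(x)|\le c|x|$ off a thin set, for some $c>0$. Choose a finite subset of $\mathbb S$ such that each $\nu\in\mathbb S$ has a member $\nu'$ of it with

$$c|\nu-\nu'|\le\varepsilon/3,\qquad |q(\nu,x)-q(\nu',x)|\le\varepsilon|x|/3\quad\forall x.$$

Applying (H2) with $\varepsilon/3$ to these finitely many $\nu'$ proves (4.4).

For $0<t\le1$ we have $t\Omega\subset Q$. Put $h_t(x)=h(tx)/t$ on $\Omega$ and $E_t=\Omega\cap t^{-1}E$. Let $D_t$ be the union of $Y_t$ and the set of points at which $h_t$ is not $(d-r+1)$-continuous. By (2.1), (H1) and Lemma 4.1,

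$$\mathcal H^{d-r+1}(E_t)\to0,\qquad\mathcal H^{d-r}(D_t)\to0.$$

By (4.3) and (4.4), $h_t$ satisfies condition (c) of Theorem 3.2 with exceptional set $E_t$. That theorem, applied in $\mathbb R^d$, gives for all small $t$ a point $x_t\in\Omega\setminus D_t$ with $h(tx_t)=0$. The points $tx_t$ are feasible, tend to $0$, and satisfy $f(tx_t)<f(0)$. This contradicts minimality. □

**Remark 4.3.** (1) Take $q(\nu,v)=\langle\nu,\nabla h(x_0)v\rangle$, and take Hadamard derivatives for $\varphi_i$ and $\gamma_j$. Then (4.2) is the conclusion of [9, Theorem 3.2(ii)]. The last part of (H3) replaces the continuity of the inactive constraints, which is used there through [9, Lemma 3.1].

(2) For Lipschitz data, take the Michel-Penot directional derivatives of $f_i$, $g_j$ and $\langle\nu,h\rangle$. They are upper $0$-approximations, and (4.2) yields the finite-dimensional case of Ioffe's rule [14]. Describing the equalities by a function such as $q$ comes from his theory of fans. The new feature here is the presence of exceptional sets.

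When $h$ has a linear derivative, we obtain a quantitative Lyusternik theorem. Its part (ii) extends [9, Theorem 3.2(i)].

**Theorem 4.4.** *Let $Q$ be convex. Assume that (H1) holds, that $h$ has a linear $(d-r+1)$-derivative $A$ at $x_0$, and that $0\in\operatorname{int}A(Q-x_0)$.*

*(i) For every $v\in\operatorname{Ker}A\cap T(Q,x_0)$ and every $\delta>0$,*

$$\liminf_{t\to0^+}\ t^{r-d}\,\mathcal H^{d-r}\big(H\cap Q\cap B(x_0+tv,t\delta)\big)>0.$$

*(ii) If (H3) holds and $x_0$ is a local weak Pareto minimum, then no $v\in\operatorname{Ker}A\cap T(Q,x_0)$ satisfies $\pi(v)<0$. Convexity of $\varphi_i$ and $\gamma_j$ is not needed here.*

*Proof.* Again let $x_0=0$ and $\operatorname{lin}Q=\mathbb R^d$ with $d\ge1$. The map $A$ is onto, so $r\le d$. Let $R$ be a linear right inverse of $A$.

(i) The open convex cone $\Gamma=\bigcup_{a>0}a\operatorname{int}Q$ has closure $T(Q,0)$. Since $\operatorname{int}A(Q)=A(\operatorname{int}Q)$ [17, Theorem 6.6], there is $w\in\Gamma\cap\operatorname{Ker}A$. Add a small positive multiple of $w$ to $v$ and decrease $\delta$. We may then assume that $\Omega=B(v,\delta)$ has closure in $\Gamma$. The sets $a\operatorname{int}Q$ increase with $a$, so compactness gives $t\Omega\subset Q$ for small $t$.

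Put $\psi(\nu)=v-cR\nu$, with $c>0$ so small that $\psi(\mathbb S)\subset\Omega$. Choose $\delta'>0$ such that $B(\psi(\nu),\delta')\subset\Omega$ and $\langle\nu,Ax\rangle<-c/2$ on this ball, for every $\nu\in\mathbb S$. Let $\eta$ be given by Theorem 3.2.

With $h_t(x)=h(tx)/t$, the set $E_t=\{x\in\Omega:|h_t(x)-Ax|>c/2\}$ satisfies $\mathcal H^{d-r+1}(E_t)\to0$. The set $D_t$ on which $h_t$ is not $(d-r+1)$-continuous satisfies $\mathcal H^{d-r}(D_t)\to0$.

Let $Z_t$ be the zero set of $h_t$ in $\Omega$. There is no zero outside $D_t\cup Z_t$, so Theorem 3.2 forces $\mathcal H^{d-r}(D_t\cup Z_t)\ge\eta$ for small $t$. Hence $\mathcal H^{d-r}(Z_t)\ge\eta/2$ for small $t$, and (i) follows by scaling.

(ii) If $\pi(v)<0$, choose a ball $\Omega$ about $v$ on whose closure $\pi<0$. By (i) and Lemma 4.1, for small $t$ the set $\Omega\cap t^{-1}(H\cap Q)$ is not contained in $Y_t$. This contradicts minimality. □

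The extended Mangasarian-Fromovitz qualification (CQ$_2$) of [9] continues to give Kuhn-Tucker conditions.

**Corollary 4.5.** *In Theorem 4.2, let $q(\nu,v)=\langle\nu,Av\rangle$ with $A$ linear. Suppose that $0\in\operatorname{int}A(Q-x_0)$, and that some $v\in Q-x_0$ satisfies $Av=0$ and $\gamma_j(v)<0$ for all $j\in J_0$. Then $\lambda\ne0$.*

*Proof.* If $\lambda=0$, evaluating (4.1) at this $v$ gives $\mu=0$. Then $\langle\nu,\cdot\rangle\ge0$ on $A(Q-x_0)$, so $\nu=0$. This is a contradiction. □

## 5. Multiplier Rules for an Arbitrary Set Constraint

For an arbitrary set $Q$, the rule in [9, Theorem 4.1] assumes a generalized Bender qualification. By [9, Remark 4.2], this assumption can be omitted for the cone $IT_s(Q,x_0)$ of quasi-interior directions, when that cone is convex. Some restriction is unavoidable: the work of Bressan [5] and Sussmann [18] shows that Clarke cones cannot in general be combined with differentiability at a single point. We show that $IT_s(Q,x_0)$ can be enlarged.

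**Definition 5.1.** For $a\ge0$, the cone $IT^{(a)}(Q,x_0)$ consists of the vectors $v$ such that, for some $\delta>0$,

$$\liminf_{t\to0^+}\ t^{-a}\,\mathcal H^a\big(B(x_0+tv,t\delta)\setminus Q\big)=0.$$

Thus $IT^{(0)}(Q,x_0)$ is exactly $IT_s(Q,x_0)$, and it is contained in every $IT^{(a)}(Q,x_0)$.

**Theorem 5.2.** *Let $Q$ be arbitrary, and let $x_0$ be a local weak Pareto minimum of (MP). Assume (H1) and (H3) with $\mathbb R^n$ in place of $Q$, so that $d=n$, and let $\varphi_i$ and $\gamma_j$ be convex. Suppose that $h$ has a linear $(n-r+1)$-derivative $A$ at $x_0$ relative to $\mathbb R^n$. Let $P$ be convex, with $0\in P\subset IT^{(n-r)}(Q,x_0)\cup\{0\}$.*

*Then there is $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ and*

$$0\in\sum_{i=1}^p\lambda_i\partial\varphi_i+\sum_{j\in J_0}\mu_j\partial\gamma_j+A^{\top}\nu+P^*.$$

*Proof.* Let $x_0=0$. If $A$ is not onto, take $\lambda=0$, $\mu=0$ and $0\ne\nu\in\operatorname{Ker}A^\top$. Assume that $A$ is onto.

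Suppose that $v\in P$, $Av=0$ and $\pi(v)<0$. Then $v\ne0$. Choose $\delta$ as in Definition 5.1, so small that $\pi<0$ on the closure of $\Omega=B(v,\delta)$. Apply Theorem 4.4(i) and Lemma 4.1 to the convex set $\mathbb R^n$. They show that $\mathcal H^{n-r}(\Omega\cap t^{-1}H)$ is bounded away from zero for small $t$, and that $\mathcal H^{n-r}(Y_t)\to0$.

Moreover, $\mathcal H^{n-r}(\Omega\setminus t^{-1}Q)\to0$ along some sequence $t\to0^+$. Along that sequence we obtain feasible points tending to $0$ at which $f<f(0)$, a contradiction.

Therefore the convex set

$$\{(y,z,Av):\ v\in P,\ y_i>\varphi_i(v)\ \forall i,\ z_j>\gamma_j(v)\ \forall j\in J_0\}$$

does not contain the origin. Separation gives $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ such that the sublinear function $\sum\lambda_i\varphi_i+\sum\mu_j\gamma_j+\langle\nu,A\,\cdot\rangle$ is nonnegative on $P$. Since $0\in P$, the sum rule gives the conclusion. □

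**Example 5.3.** Let $r<n$, and let $(c_k)_{k\ge1}$ be dense in $\mathbb R^n\setminus\{0\}$. Remove from $\mathbb R^n$ the balls with centers $c_k$ and radii $2^{-k}\min\{1,|c_k|^2\}$. The remaining set $Q$ is closed, nowhere dense, and contains $0$. Hence $IT_s(Q,0)=\emptyset$.

A removed ball that meets $B(0,t)$ has $|c_k|\le2t$. Thus $\mathcal H^{n-r}(B(0,t)\setminus Q)=O(t^{2(n-r)})$, and $IT^{(n-r)}(Q,0)=\mathbb R^n$. Theorem 5.2 applies with $P^*=\{0\}$.

## 6. Scope and Sharpness of the Assumptions

**Example 6.1.** Let $Q=\mathbb R^n$, $r<n$ and $x_0=0$. Start with smooth data. After either of the following modifications, (H1)-(H3) hold with the original derivatives.

(a) Choose unit vectors $v_k$ and numbers $\delta_k\in(0,1/4)$ tending to $0$, so that every unit vector lies in infinitely many of the balls $B(v_k,\delta_k/2)$. The balls $B(2^{-k}v_k,2^{-k}\delta_k)$ are disjoint, and their union is $s$-thin at $0$ for every $s>0$. Add to each component a continuous bump supported in the $k$-th ball and equal to $k$ on the concentric ball of half the radius. The resulting functions are unbounded near $0$ on every ray.

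(b) Let $F\ni0$ be compact and nowhere dense, possibly of positive measure. Choose distinct points $c_k\notin F$ whose accumulation set is $F$ and whose distances $d_k\le1$ to $F$ tend to zero. Place disjoint balls of radii at most $2^{-k}d_k^2$ about them. As in Example 5.3, their union is $s$-thin at each point of $F$ for every $s>0$. Add a continuous bump of height one in each ball. The data become discontinuous at every point of $F$, but are $s$-continuous everywhere for every $s>0$.

Sobolev functions provide a natural class of examples. We always take a *precise representative*, that is, a function equal to the limit of its ball averages wherever this limit exists. We call $x_0$ an *$\alpha$-Lebesgue point of $\nabla w$* if the average of $|\nabla w-A|^\alpha$ over $B(x_0,t)$ tends to zero for some matrix $A$. We then write $A=\nabla w(x_0)$.

**Corollary 6.2.** *Let $1\le r<n$, let $Q$ be convex with nonempty interior, and let $x_0$ be a local weak Pareto minimum of (MP). Suppose that $f,g\in W^{1,\alpha}_{\rm loc}$ with $r<\alpha<\infty$, and that $x_0$ is an $\alpha$-Lebesgue point of their gradients. Suppose that $h\in W^{1,\beta}_{\rm loc}$ with $1\le\beta<\infty$, that $x_0$ is a $\beta$-Lebesgue point of $\nabla h$, and that either*

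*(a) $\beta>r$, or*

*(b) $\beta>r-1$ and $h$ is continuous.*

*Then there is $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ and*

$$0\in\sum_i\lambda_i\nabla f_i(x_0)+\sum_{j\in J_0}\mu_j\nabla g_j(x_0)+\sum_k\nu_k\nabla h_k(x_0)+N(Q,x_0).$$

*Proof.* We use the standard chaining estimate (compare [13]). Let $w\in W^{1,a}_{\rm loc}$, where $a\ge1$, and let $\max\{0,n-a\}<s\le n$. Put $\zeta=(s+a-n)/a>0$, and write $w_B$ for the average of $w$ over $B$.

Suppose that $\int_{B(z,\rho)}|\nabla w|^a\le M\rho^s$ for all $\rho\le t$. Summing Poincaré's inequality over dyadic radii shows that the averages at $z$ converge and

$$|w(z)-w_{B(z,t)}|\le CM^{1/a}t^\zeta.$$

By the $5r$-covering lemma, the points $z\in B(x,t)$ at which the supposition fails have $s$-content at most $CM^{-1}\int_{B(x,2t)}|\nabla w|^a$.

Let $e(t)^a$ be the average of $|\nabla w|^a$ over $B(x,2t)$. Poincaré's inequality also gives $|w_{B(z,t)}-w_{B(x,2t)}|\le Cte(t)$. Choosing $M$ proportional to $\ell^at^{-a\zeta}$, we obtain for every $\ell>0$

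$$\mathcal H^s\{z\in B(x,t):|w(z)-w_{B(x,2t)}|>\ell\}\le C\,(te(t)/\ell)^a\,t^s.\tag{6.1}$$

For $\ell\le Cte(t)$, this bound is trivial after enlarging the constant.

Letting $M\to\infty$ in the covering estimate shows that, off a set of zero $s$-content, $te(t)=O(t^\zeta)$ and $w_{B(x,2t)}\to w(x)$. At all such points, (6.1) gives $s$-continuity.

At an $a$-Lebesgue point $x_0$ of $\nabla w$, subtract the linear part from $w$. Then $e(t)\to0$ and $w_{B(x_0,2t)}-w(x_0)=o(t)$. Use (6.1) with $\ell=\varepsilon t$ and sum over dyadic annuli. This shows that $\nabla w(x_0)$ is an $s$-derivative.

Taking $s=n-r$ for $f$ and $g$ gives (H3). Taking $s=n-r+1$ for $h$ gives (H2). In case (a), taking $s=n-r$ for $h$ gives (H1), and in case (b) (H1) is immediate. Apply Theorem 4.2. □

Finally, we show that all four exponents in (H1)-(H3) are optimal.

**Theorem 6.3.** *Let $1\le r\le n-1$, $Q=\mathbb R^n$, $p=1$ and $m=0$. Theorem 4.2 becomes false if either exponent in (H1), the exponent in (H2), or the exponent in (H3) is replaced by any larger number.*

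*Proof.* Write $x=(y,z)\in\mathbb R^r\times\mathbb R^{n-r}$ and $y=(y_1,y')$, with $|y'|=0$ if $r=1$. In each example below, $x_0=0$ is a minimum, and the approximations are $\varphi(x)=z_1$ and $q(\nu,x)=\langle\nu,y\rangle$. The inequality $\lambda z_1+\langle\nu,y\rangle\ge0$ on $\mathbb R^n$ forces $(\lambda,\nu)=0$, so the conclusion fails.

We use one covering fact. Suppose that, for small $t$, the set $G\cap B(x,t)$ lies within distance $t^2$ of a $k$-plane. It is then covered by $O(t^{-k})$ balls of radius $2t^2$, so $G$ is $s$-thin at $x$ for every $s>k$.

*The exponent in (H3).* Let $h(x)=y$, $f(0)=0$, and

$$f(x)=z_1\min\{1,|y|/|x|^2\}\qquad(x\ne0).$$

The objective is continuous and vanishes on the feasible set. It equals $z_1$ outside $\{|y|<|x|^2\}$, which is $s$-thin at $0$ for every $s>n-r$.

*The exponent in (H2).* Let $f(x)=z_1$, $h(0)=0$, and

$$h(x)=\big(y_1+2|x|\max\{0,1-|y'|/|x|^2\},\ y'\big)\qquad(x\ne0).$$

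This map is continuous. When $y'=0$, its first component is $y_1+2|x|$, so its only zero is $0$. It equals $y$ outside $\{|y'|<|x|^2\}$, which is $s$-thin at $0$ for every $s>n-r+1$.

*The exponents in (H1).* Let $f(x)=z_1$ and

$$h(x)=(y_1+|z|^2\chi(y),\ y'),\qquad\chi(y)=\begin{cases}1,&y_1\ge0,\\ \min\{1,|y'|/y_1^2\},&y_1<0.\end{cases}$$

Since $|h(x)-y|\le|z|^2$, the map $h$ is Fréchet differentiable at $0$. When $y'=0$, its first component is $y_1$ for $y_1<0$ and $y_1+|z|^2$ for $y_1\ge0$. Thus its only zero is $0$.

The map $h$ is continuous off the plane $\{y=0\}$, which is $s$-thin at $0$ for every $s>n-r$. So the exponent $d-r$ in (H1) cannot be increased.

Furthermore, $h$ agrees with the continuous map $(y_1+|z|^2,y')$ outside $G=\{y_1<0,\ |y'|<y_1^2\}$. The set $G$ is disjoint from $\{y=0\}$, and it is $s$-thin at every point of that plane for every $s>n-r+1$. Hence $h$ is $s$-continuous everywhere for all such $s$. So the exponent $d-r+1$ in (H1) cannot be increased either. □
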